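# Sharp Generalization Bounds for Recurrent Neural Networks without a Frobenius Bound on the Recurrent Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) often retain information through a recurrent matrix $U$ that is close to the identity. The Frobenius norm of such a matrix grows with the width, and the generalization bound of Cheng, Huang and Ma pays for both this norm and the width itself. We show that neither is needed. Suppose that $U$ has spectral norm at most one, and let $R$ be its Frobenius distance to the matrices whose entrywise absolute value has spectral norm at most one. For any nondecreasing 1-Lipschitz activation, we bound the Rademacher complexity on $n$ sequences of length $t$ by
$$\widetilde O\big(t\min\{d,(1+Rt)^2\}/\sqrt n\big),$$
where $d$ is the largest dimension. Monotonicity is unnecessary when $R\ge1$, and the theorem extends to every value of the spectral norm. A lower bound for ReLU networks near the identity matches this rate up to a subpolynomial factor. In particular, the exact width-free exponent of $t$ is 3 for fixed $R>0$. We also show that the condition on the absolute value cannot be relaxed even by a factor $1+\log^3 t/t$.

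## 1. Introduction

An RNN reads a sequence one element at a time and summarizes the past in a hidden state. To keep this summary over long periods, the recurrent matrix is often initialized at the identity [13] or taken to be diagonal [15]. Such matrices have full rank. This paper asks how many training sequences such networks need, and whether that number must grow with the width.

Early work measured the capacity of RNNs by the VC dimension [11]. Norm-based bounds were later obtained by PAC-Bayes arguments [24, 4], by parameter counting [4], and through matrix 1-norms [22]. Cheng, Huang and Ma [5] treated all Lipschitz activations and Lipschitz losses. Their main theorem assumes Frobenius bounds on the three weight matrices, optionally together with a spectral bound on $U$. It is linear in the dimension $d$ and at least linear in $\|U\|_F$, which is about $\sqrt d$ near the identity.

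More is known for feed-forward networks. Golowich, Rakhlin and Shamir [9] removed the width at the price of a product of Frobenius norms. Bartlett, Foster and Telgarsky [2] measured distance from a fixed reference matrix, but in a $(2,1)$-norm that can exceed the Frobenius norm by $\sqrt d$. Frobenius distance from a reference was handled for smooth networks of fixed depth, with a factor of the dimension [6], and for one hidden layer [7, 16]. Most recently, Shamir [19] proved a width-free sample complexity $\widetilde O(kR^4/\epsilon^4)$ for $k$ layers with spectral norms at most one and Frobenius norms at most $R$. This corresponds to the rate $n^{-1/4}$, and he notes that the proof does not readily allow a nonzero reference.

In this paper, we obtain the rate $n^{-1/2}$ under a hypothesis that is weaker than both hypotheses of [5]. The Frobenius norm is charged only on $U-U_0$, where $U_0$ is any matrix that still obeys the spectral bound after its signs are removed. The matrix $U_0$ may be dense, may have full rank, and may be chosen after training.

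## 2. Contributions and related work

Our results are the following.

- We bound the Rademacher complexity of the enlarged class for all Lipschitz activations and losses (Theorem 1). One branch of the bound depends on the width $d_h$ only through $\log\log d_h$, and not at all for ReLU.
- On the classes of [5], the bound improves their Theorem 1 by a factor at least $\sqrt d$, up to logarithms, as soon as the network has a memory of four steps (Section 5).
- We prove a matching lower bound on the enlarged class, up to a subpolynomial factor (Theorem 3(a)).
- We show that a spectral bound on $U_0$ alone gives no width-free bound polynomial in $t$, even when $U_0$ is fixed in advance (Theorem 3(b)).

Table 1 compares the bounds for non-expansive networks.

**Table 1.** Complexity times $\sqrt n$, without logarithms, when $\|U\|_\sigma\le1$, $R\ge1$ and all other constants equal one.

| | Further condition on $U$ | Bound |
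|---|---|---|
| [5, Theorem 1(b)] | Frobenius norm at most $R$ | $dRt^2$ |
| [4, Theorem 3] | Frobenius norm at most $R$ | $\sqrt d\,Rt^2$ |
| [4, Theorem 2] | none | $dt$ |
| Theorem 1 | within distance $R$ of an admissible $U_0$ | $t\min\{d,R^2t^2\}$ |

Several ingredients come from earlier work. The upper bound samples hidden units by Maurey's method [18], as Shamir [19] also does. It describes them at several precisions with decreasing probabilities, following Daniely and Granot [7]. The matrix $U_0$ is handled by peeling [9], with a comparison inequality based on a motion from the Kneser–Poulsen literature [1, 3].

The lower bound stores labels in the weights and decodes them with a Lipschitz map, as in [7, 16]. To realize the decoder by ReLU units, we use lifted codes [10], the small rotations of interaction-free measurement [12], and the fixed-point iteration of monotone equilibrium networks [23].

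Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 compares them with [4, 5], and Section 6 concludes. The proofs are in the appendices.

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Euclidean, Frobenius and spectral norms. The entrywise absolute value of a vector or matrix $A$ is $|A|$. A contraction is a matrix of spectral norm at most one. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3. Generalization bounds of vanilla RNNs

### 3.1. Vanilla RNNs and the risk function

On an input $X=(x_1,\dots,x_t)$ with $x_s\in\mathbb R^{d_x}$, the network computes
$$h_0=0,\qquad h_s=\sigma_h(Uh_{s-1}+Wx_s)\in\mathbb R^{d_h},\qquad f(X)=Vh_t\in\mathbb R^K.$$
Put $d=\max\{d_x,d_h,K\}$. For labels $z\in\{1,\dots,K\}$, the risk is $\mathcal R(f)=\mathbb E\,\ell(f(X),z)$. Its empirical version on a sample $S=\{(X_i,z_i)\}_{i=1}^n$ is $\widehat{\mathcal R}(f)$. The margin of $f$ at $(X,z)$ is $[f(X)]_z-\max_{k\ne z}[f(X)]_k$.

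### 3.2. Some assumptions

**Assumption 1.** $\|x_s\|\le B_x$ for all $s$.

**Assumption 2.** $\|V\|_F\le B_V$, $\|W\|_F\le B_W$ and $\|U\|_\sigma\le M_U$. Moreover, some matrix $U_0$, which may depend on $U$, satisfies
$$\big\||U_0|\big\|_\sigma\le M_U,\qquad \|U-U_0\|_F\le R_U .$$

**Assumption 3.** The activation $\sigma_h$ acts entrywise, is $\rho_h$-Lipschitz, and vanishes at zero.

**Assumption 4.** Each $\ell(\cdot,z)$ is $\rho$-Lipschitz, either for the Euclidean norm or for the maximum norm. We set $K_*=K$ in the first case and $K_*=1$ in the second.

**Remark:** Assumption 2 contains both settings of [5]. If only $\|U\|_F\le B_U$ is known, take $U_0=U$, $M_U=B_U$ and $R_U=0$. If also $\|U\|_\sigma\le M_U\le B_U$, take $U_0=0$ and $R_U=B_U$.

One may always take $U_0$ to be the diagonal of $U$, so self-connections are never charged. Furthermore, $R_U=0$ is allowed for every nonnegative $U$ with $\|U\|_\sigma\le M_U$, and for every $U$ whose absolute row and column sums are at most $M_U$.

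### 3.3. Related concepts and lemmas

Let $\mathcal F_t$ be the class of networks satisfying Assumption 2, and let $\mathcal F_{\ell,t}$ be its loss class. With independent uniform signs $\varepsilon_i$, the empirical Rademacher complexity is
$$\mathfrak R_S(\mathcal F_{\ell,t})=\mathbb E\sup_{f\in\mathcal F_t}\frac1n\sum_{i=1}^n\varepsilon_i\,\ell(f(X_i),z_i).$$

**Lemma 1** ([17, Theorem 3.3]). *If $0\le\ell\le C_t$ and $S$ is i.i.d., then with probability at least $1-\delta$, every $f\in\mathcal F_t$ satisfies*
$$\mathcal R(f)\le\widehat{\mathcal R}(f)+2\mathfrak R_S(\mathcal F_{\ell,t})+3C_t\sqrt{\log(2/\delta)/(2n)}.$$

The Sudakov–Fernique inequality compares expected suprema before and after a 1-Lipschitz map. The next lemma compares the suprema for the same Gaussian vector, at a cost proportional to the displacement. It can therefore be applied to many maps at once.

**Lemma 2.** *Let $\mathcal P\subset\{v\in\mathbb R^n:\|v\|\le1\}\times\mathbb R$ be compact. Let $\psi:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz with $\psi(0)=0$, and let $g\sim N(0,I_n)$. For every $\lambda>0$,*
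$$\mathbb E\Big(\sup_{(v,o)\in\mathcal P}\big[\langle g,\psi(v)\rangle-\lambda\|\psi(v)-v\|-o\big]-\sup_{(v,o)\in\mathcal P}\big[\langle g,v\rangle-o\big]\Big)_+\le\frac{10}{\lambda}e^{-\lambda^2/7}.$$

The results use the quantities
$$M=\rho_hM_U,\quad c_t=\sum_{j=0}^{t-1}M^j,\quad A_t=\rho_hB_xB_VB_Wc_t,\quad \tau=\min\{t,c_t\},\quad\beta=\frac{R_U}{M_U},$$
and
$$\Lambda=\log\big(3nK(1+\beta)\tau\log(3d_h)\big).$$
Here $A_t$ bounds the norm of the output. The memory $\tau$ equals $t$ when $M\ge1$ and is at most $1/(1-M)$ when $M<1$.

### 3.4. The Rademacher complexity

**Theorem 1.** *Under Assumptions 1–4, every sample $S$ satisfies*
$$\mathfrak R_S(\mathcal F_{\ell,t})\le C\Lambda^5\,\rho A_t\,\frac{\min\{d,\;D_t+\sqrt{K_*}\}}{\sqrt n},$$
*where*

*(a) $D_t=(1+\beta\tau)^2$ if $\sigma_h$ is nondecreasing;*

*(b) $D_t=(1+\beta\tau)(1+\beta)\tau$ for general $\sigma_h$, which is at most $2(1+\beta\tau)^2$ when $\beta\ge1$.*

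*If $\sigma_h$ is positively homogeneous, the factor $\log(3d_h)$ may be deleted from $\Lambda$.*

**Remark for Theorem 1:** Part (a) covers ReLU, leaky ReLU and tanh. The branch with $d$ is parameter counting, as in [4]; the new content is the branch with $D_t$. In place of Assumption 1, the proof needs only $\sum_i\|x_{i,s}\|^2\le nB_x^2$ for each $s$.

### 3.5. The generalization bounds of vanilla RNNs

Let $\hat z$ be a label with the largest output, and let $\widehat{\mathrm{err}}_\gamma(f)$ be the fraction of the sample with margin below $\gamma$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $S$ be i.i.d. with $n\ge2$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F_t$.*

*(a) If Assumption 4 holds and $0\le\ell\le C_t$, then*
$$\mathcal R(f)\le\widehat{\mathcal R}(f)+C\Lambda^5\rho A_t\frac{\min\{d,D_t+\sqrt{K_*}\}}{\sqrt n}+3C_t\sqrt{\frac{\log(2/\delta)}{2n}}.$$

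*(b) For fixed $\gamma>0$,*
$$\mathbb P[\hat z\ne z]\le2\,\widehat{\mathrm{err}}_\gamma(f)+C\,\frac{\Lambda^{13}(A_t/\gamma)^2\min\{d,D_t\}^2+\log(2/\delta)}{n}.$$

### 3.6. Discussions on the loss function

The margin is 2-Lipschitz for the maximum norm. Hence so is the hinge loss, and the ramp loss $\min\{1,(1-\text{margin}/\gamma)_+\}$ has constant $\rho=2/\gamma$. The gradient of the cross-entropy loss has $\ell_1$-norm at most 2. Thus $K_*=1$ for all three losses considered in [5].

## 4. Lower bounds of vanilla RNNs

We say that $P$ sequences satisfying Assumption 1 are *$\gamma$-shattered* if every assignment of the labels 1 and 2 to them is realized with margin at least $\gamma$.

**Theorem 3.** *Let $\sigma_h=\mathrm{ReLU}$ and $K\ge2$. Consider networks with $\|V\|_F\le B_V$, $\|W\|_F\le B_W$ and $\|U\|_\sigma\le M_U$.*

*(a) Put $D=\min\{d_h,\beta^2\tau^2\}$ and $\Xi=\exp(C\sqrt{\log D}\,\log\log D)$. Suppose that $D\ge C$, $\tau\ge\log^3D$ and $d_x\ge3\log_2D$. The networks with $\|U-M_UI\|_F\le R_U$ then $\gamma$-shatter at least $D^2/\Xi$ sequences, with $\gamma=A_t/\Xi$. For the ramp loss with this margin and every $n$, some sample satisfies*
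$$\mathfrak R_S(\mathcal F_{\ell,t})\ge\frac{\rho A_t}{8\,\Xi^2}\min\Big\{1,\frac D{\sqrt n}\Big\}.$$

*(b) Let $C/\tau\le\theta\le1$, and let $d_x,d_h,n$ be sufficiently large. There is a fixed matrix $U_0$ with $\|U_0\|_\sigma\le M_U$ and $\||U_0|\|_\sigma\le(1+\theta)M_U$ for which the following holds. For some ramp loss and some sample, the networks with $\|U-U_0\|_F\le M_U/\tau$ have Rademacher complexity at least*
$$\rho A_t\exp\big(c(\theta\tau)^{2/5}\big)/\sqrt n .$$

**Remark for Theorem 3:** The complexity never exceeds $\rho A_t$, and $\Xi=D^{o(1)}$. So part (a) matches Theorem 1 when $d_h$ is the largest dimension, for contractive, non-expansive and expansive networks alike. For $M=1$, fixed $R_U>0$ and unrestricted width, the complexity is $t^{3+o(1)}/\sqrt n$ once $n\ge\beta^4t^4$, up to logarithms of $n$ and the fixed norm and loss constants.

By the VC lower bound [8], part (a) also shows that every learner has expected error at least $c\min\{1,D^2/(\Xi n)\}$ on some distribution separated with margin $\gamma$. This matches Theorem 2(b) at that margin.

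Part (b) is superpolynomial in $\tau$ already for $\theta=\log^3\tau/\tau$. In contrast, $\theta=O(\log t/t)$ costs only a polynomial in $t$, by Theorem 1 with $(1+\theta)M_U$ in place of $M_U$.

## 5. Comparison of our complexity bound with other bounds

The bound in [5, Theorem 1] has $n$ in the denominator. We read its input constant as a bound on the matrix of all $n$ inputs at one time step, so that it equals $\sqrt nB_x$ in our notation. With a per-sequence constant, Theorem 3 would contradict a rate of $\log n/n$. Up to logarithms, their bound is then $\rho\,d\,g_t/\sqrt n$, where
$$g_t=\rho_hB_xB_VB_W\max\{c_t,\rho_hB_Ub_t\},\qquad b_t=\sum_{j<t}jM^{j-1}.$$

We have $c_t+Mb_t=\sum_{j<t}(j+1)M^j\ge c_t\tau/2$. For $M\ge1$ this is Chebyshev's sum inequality. For $M\le1$ it follows from $c_t^2\le\sum_{i,j<t}M^{\max\{i,j\}}$. Hence $g_t\ge A_t\tau B_U/(4M_U)$ when $\tau\ge4$. For the losses of Section 3.6, the gains are as follows, up to logarithms.

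- **Frobenius bounds only.** Here $\beta=0$. We gain a factor $d$ for every activation, and $d\tau$ for nondecreasing ones.
- **Frobenius and spectral bounds.** Here $\beta=B_U/M_U\ge1$. We replace $d\beta\tau$ by $\min\{d,\beta^2\tau^2\}$. The gain is $\max\{\beta\tau,d/(\beta\tau)\}\ge\sqrt d$.
- **Near the identity.** Suppose that $M=1$, $d=d_h$, $\|U-M_UI\|_F\le M_U/t$ and the activation is nondecreasing. Our bound is $\widetilde O(\rho A_t/\sqrt n)$. That of [5] is larger by a factor $d^{3/2}t$.

For bounded activations, [4] and [5, Corollary 1] also cap the norm of the hidden state by a multiple of $\sqrt d$. We do not use this cap, and Table 1 omits it. When the cap is active, those bounds can be smaller than ours.

## 6. Discussion

A recurrent matrix can have full rank without making the sample complexity grow with the width. It suffices to control its distance to the matrices whose spectral bound does not rely on cancellation between signs. Theorems 1 and 3 determine the cost of that distance.

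The optimality statement concerns the class of Assumption 2 and the worst admissible activation. We do not claim optimality on the smaller class $U_0=0$, for tanh in particular, or for non-monotone activations with $\beta<1$. Extending the argument to gated networks would require a version of Lemma 2 for products of hidden units.

## Appendix A. Proof of the generalization error bound

### A.1. Proof of Lemma 2

By Fatou's lemma we may assume that $\mathcal P=\{(v_p,o_p)\}$ is finite. Keeping the smallest offset for each vector, we may assume that the $v_p$ are distinct. Put $m_p=(v_p+\psi(v_p))/2$, $e_p=(v_p-\psi(v_p))/2$, and
$$y_p(u)=(m_p+e_p\cos u,\;e_p\sin u)\in\mathbb R^{2n},\qquad0\le u\le\pi.$$
This path joins $(v_p,0)$ to $(\psi(v_p),0)$ at speed $\|\dot y_p\|=\|e_p\|\le1$. The squared distance $\|y_p-y_q\|^2$ is a constant plus
$$\tfrac12\big(\|v_p-v_q\|^2-\|\psi(v_p)-\psi(v_q)\|^2\big)\cos u.$$
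It is therefore nonincreasing, so
$$\langle\dot y_p-\dot y_q,\;y_p-y_q\rangle\le0.\tag{A.1}$$

Let $G\sim N(0,I_{2n})$, $\lambda'=2\lambda/\pi$, and
$$F(u)=\max_p\big[\langle G,y_p(u)\rangle-\lambda'u\|e_p\|-o_p\big].$$
We must bound $\mathbb E(F(\pi)-F(0))_+$.

Fix $u\in(0,\pi)$. The points $y_p(u)$ are distinct, so the maximizer is almost surely unique. Writing $\dot y$ for its velocity, we have $F'(u)=\langle G,\dot y\rangle-\lambda'\|\dot y\|$.

Let $\mathcal O_p$ be the set of $G$ for which $p$ is the unique maximizer. For $\theta>0$, the translates $\mathcal O_p-\theta\dot y_p$ are disjoint. Indeed, $G\in\mathcal O_p$ and $G'\in\mathcal O_q$ with $p\ne q$ imply $\langle G-G',y_p-y_q\rangle>0$. By (A.1), this excludes $G-G'=\theta(\dot y_p-\dot y_q)$. Summing the Gaussian measures of the translates gives
$$\mathbb E\exp\big(\theta\langle G,\dot y\rangle-\theta^2\|\dot y\|^2/2\big)\le1.$$

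For $l\ge0$, consider the event $2^{-l-1}<\|\dot y\|\le2^{-l}$ and take $\theta=2^l\lambda'$. On this event, $\theta\lambda'\|\dot y\|-\theta^2\|\dot y\|^2/2\ge3\lambda'^2/8$. Since $x_+\le e^{\theta x}/\theta$, the event contributes at most $2^{-l}e^{-3\lambda'^2/8}/\lambda'$ to $\mathbb E\,F'(u)_+$. Summing over $l$ and integrating over $u$ gives $(\pi^2/\lambda)e^{-3\lambda^2/(2\pi^2)}$, which is at most the claimed bound. ∎

### A.2. Normalization

Put $\alpha_s=M^{t-s}/c_t$, so that $\sum_s\alpha_s=1$, and put $\chi_s=\alpha_s/(\rho_hB_xB_W\sqrt n)$. Let $H_s$ have columns $\chi_sh_{i,s}$, and let $\mathsf X_s$ have columns $\alpha_sx_{i,s}/(B_x\sqrt n)$. Divide $U,U_0$ by $M_U$, $W$ by $B_W$, and $V$ by $B_V$. With $\sigma_s(u)=\chi_s\sigma_h(u/(\rho_h\chi_s))$, the recursion becomes
$$H_s=\sigma_s(UH_{s-1}+W\mathsf X_s),\qquad\|\mathsf X_s\|_F\le\alpha_s.\tag{A.2}$$
Each $\sigma_s$ is 1-Lipschitz and vanishes at zero. The matrices $U$ and $|U_0|$ are contractions, $\Delta=U-U_0$ has $\|\Delta\|_F\le\beta$, and $\|V\|_F,\|W\|_F\le1$. All states and preactivations have Frobenius norm at most one. The original outputs are the columns of $\sqrt nA_tVH_t$.

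Let $T=\min\{t,\lceil2\tau\log(3n)\rceil\}$. If $T<t$, then $\tau=c_t<t/2$ and $M<1$. From $tM^t\le c_t$ we get $M^t<1/2$, and so $1-M=(1-M^t)/c_t\ge1/(2\tau)$. Hence $\sum_{s\le t-T}\alpha_s\le M^T\le1/n$.

Deleting these early inputs changes $VH_t$ by at most $1/n$. We therefore keep the last $T\le C\tau\Lambda$ steps and number them $1,\dots,T$.

Fix $\epsilon\in[1/n,1]$ and set
$$\kappa=1+\beta T,\qquad L=\lceil\log_2(90\kappa/\epsilon^2)\rceil,\qquad k=810\kappa L/\epsilon^2,\qquad N_0=10\kappa kL.$$

### A.3. A class that contains the hidden units

We define a class of small Gaussian width that does not depend on the weights. Let
$$\Gamma=\big\{(1+1/T)^i/(T\sqrt{d_h}):i=0,1,\dots\big\}.$$
Let $\Psi$ consist of the identity and the entrywise maps $v\mapsto\sigma_s(av)/a$ with $s\le T$, $|a|\in\Gamma$ and $|a|\le251\kappa$. Then $\log|\Psi|\le C\Lambda$. For a positively homogeneous activation, $|\Psi|\le3$. This count is the only way the width enters the branch with $D_t$.

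Let $\Phi$ be a list of at most $N_0$ vectors in the unit ball of $\mathbb R^n$. Let $\mathcal K_0$ be the absolutely convex hull of $\Phi$ and the vectors $\mathsf X_s^\top w/\alpha_s$ with $s\le T$ and $\|w\|\le1$. Define $\mathcal P_0=\mathcal K_0\times\{0\}$ and
$$\mathcal P_s=\operatorname{conv}\big\{(\psi(v),\,r+\|\psi(v)-v\|):(v,r)\in\mathcal P_{s-1},\ \psi\in\Psi\big\}.$$
The second coordinate records accumulated displacement. These sets are compact and convex, contain zero, and increase with $s$ and with $\Phi$. Their first coordinates lie in the unit ball. They are invariant under $(v,r)\mapsto(-v,r)$, because both signs of $a$ are allowed. Put
$$\mathcal K(\Phi)=\{v:(v,r)\in\mathcal P_T\text{ for some }r\le1\}.$$

**Lemma A.1.** $\mathbb E\sup_{v\in\mathcal K(\Phi)}\langle g,v\rangle\le C\sqrt\Lambda$.

**Proof.** Let $Y_s=\sup_{\mathcal P_s}[\langle g,v\rangle-\lambda r]$. The variable $Y_0$ is a maximum of at most $N_0+T$ functions of $g$, each 1-Lipschitz with mean at most one. Gaussian concentration gives $\mathbb EY_0\le C\sqrt\Lambda$.

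Taking a convex hull does not change the supremum of a linear function. Applying Lemma 2 to each $\psi\in\Psi$ therefore gives
$$\mathbb EY_s\le\mathbb EY_{s-1}+10|\Psi|\lambda^{-1}e^{-\lambda^2/7}.$$
For $\lambda=C\sqrt\Lambda$, these increments sum to at most one. The supremum in the lemma is at most $Y_T+\lambda$. ∎

For a number $\zeta\ge1$ chosen in (A.5), let $\mathcal B(\Phi)$ be the intersection of $\zeta\mathcal K(\Phi)$ with the unit ball. Sudakov's inequality [14] says that a set of Gaussian width $w$ has a $\delta$-net of log-cardinality at most $Cw^2/\delta^2$. Fix $2^{-l}$-nets of $\mathcal B(\Phi)$ for $0\le l\le L$, taking $\{0\}$ for $l=0$.

Let $\mathcal D_l(\Phi)$ consist of those differences between points of the $l$-th and $(l-1)$-th nets that have norm at most $3\cdot2^{-l}$, each divided by $3\cdot2^{-l}$. Then
$$\log|\mathcal D_l(\Phi)|\le C\Lambda\zeta^24^l.\tag{A.3}$$
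Every $v\in\mathcal B(\Phi)$ is within $2^{-L}$ of a sum $\sum_{l=1}^L3\cdot2^{-l}\varphi_l$ with $\varphi_l\in\mathcal D_l(\Phi)$.

### A.4. Sampling a matrix product

**Lemma A.2.** *Suppose that row $j$ of $H$ lies in $a_j\mathcal B(\Phi)$, where $a_j>0$ and $\|a\|\le3$. Let $\|F\|_F\le b$. There is a random matrix*
$$Z=\sum_{l=1}^L\sum_{i=1}^{N_l}\omega_l\,u_{l,i}\varphi_{l,i}^\top,\qquad\omega_l=9\cdot2^l/k,\quad\|u_{l,i}\|\le1,\quad\varphi_{l,i}\in\mathcal D_l(\Phi),$$
*where the $N_l$ are independent Poisson variables with means $bk4^{-l}$, such that*
$$\|\mathbb EZ-FH\|_F\le3b2^{-L},\qquad\mathbb E\|Z-\mathbb EZ\|_F^2\le81bL/k.$$

**Proof.** For $b=0$ take $Z=0$. Otherwise, expand row $j$ of $H$, divided by $a_j$, using vectors $\varphi_l^{(j)}$ as above. Let $F_j$ be column $j$ of $F$. By Cauchy–Schwarz, the numbers $p_j=a_j\|F_j\|/(3b)$ sum to at most one.

Independently for each term, choose $j$ with probability $p_j$ and set $u=F_j/\|F_j\|$ and $\varphi=\varphi_l^{(j)}$. With the remaining probability, set $u=0$ and choose $\varphi$ arbitrarily. Then
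$$\mathbb EZ=\sum_ja_jF_j\sum_l3\cdot2^{-l}\big(\varphi_l^{(j)}\big)^\top,$$
which gives the bias bound. The variance of this compound Poisson sum is at most $\sum_lbk4^{-l}\omega_l^2=81bL/k$. ∎

### A.5. Proof of Theorem 1

**Step 1: an approximate trajectory.** Fix a network. Starting from $\widehat H_0=Z_0=0$, define
$$\widehat H_s=\sigma_s(U_0\widehat H_{s-1}+Z_{s-1}+W\mathsf X_s).$$
Let $\Phi_s$ list all vectors $\varphi$ drawn before step $s$. Obtain $Z_s$ from Lemma A.2 with $H=\widehat H_s$, $\Phi=\Phi_s$ and fresh randomness. For $s<T$ use $F=\Delta$ and $b=b^{(s)}:=\beta$. For $s=T$ use $F=V$ and $b=b^{(T)}:=1$. Thus $\sum_sb^{(s)}\le\kappa$.

The errors are
$$E_s=U_0\widehat H_s+Z_s-UH_s\quad(s<T),\qquad E_T=Z_T-VH_T.$$
Write $N_{s,l}$ for the Poisson counts. We abandon the run as soon as $\|E_s\|_F>\epsilon$, or as soon as the counts drawn so far violate one of
$$\sum_{s,l}\omega_lN_{s,l}\le90\kappa,\qquad\sum_l\omega_lN_{T,l}\le90,\qquad\sum_{s,l}4^lN_{s,l}\le N_0.\tag{A.4}$$

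**Step 2: Lemma A.2 applies while the run continues.** Let $z_{s,j}$ and $\widehat H_{s,j}$ be row $j$ of the preactivation and of $\widehat H_s$. Both matrices have Frobenius norm at most 2, since $\|E_{s-1}\|_F\le1$.

Define $\nu_s,r_s\in\mathbb R^{d_h}$, starting from zero, as follows. Set
$$\tilde\nu_s=|U_0|\nu_{s-1}+\sum_{\text{terms of }Z_{s-1}}\omega_l|u_{l,i}|+\alpha_s\big(\|W_{j\cdot}\|\big)_j .$$
Obtain $\nu_s$ by rounding each entry of $\tilde\nu_s$ up to $\Gamma$, and set
$$r_{s,j}=(|U_0|r_{s-1})_j+\|\widehat H_{s,j}-z_{s,j}\|.$$
Rounding gives $\|\nu_s\|\le(1+1/T)\|\tilde\nu_s\|+1/T$. Since $|U_0|$ is a contraction, (A.4) implies $\|\nu_s\|\le e(90\kappa+2)\le251\kappa$.

We claim that $(\widehat H_{s,j},r_{s,j})\in\nu_{s,j}\mathcal P_s$, with the sets built from $\Phi_s$. By induction, symmetry and convexity,
$$\big(z_{s,j},(|U_0|r_{s-1})_j\big)\in\tilde\nu_{s,j}\mathcal P_{s-1}\subset\nu_{s,j}\mathcal P_{s-1}.$$
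Applying the map $v\mapsto\sigma_s(av)/a$ with $a=\nu_{s,j}$ proves the claim. In particular, $\widehat H_{s,j}\in(\nu_{s,j}+r_{s,j})\mathcal K(\Phi_s)$.

It remains to bound $r_s$. For any activation, $\|r_s\|\le\|r_{s-1}\|+4$, so $\|r_s\|\le4T$.

For a nondecreasing activation, let $v_\pm^*$ be the decreasing rearrangements of the positive and negative parts of $v$, and define
$$\mathsf N(v)=\sum_{i=1}^n(\sqrt i-\sqrt{i-1})(v_{+,i}^*+v_{-,i}^*).$$
This is a norm, because the coefficients decrease. Decomposing $v$ into level sets gives $\mathsf N(v)\ge\|v\|$. Cauchy–Schwarz gives $\mathsf N(v)\le\sqrt{2\log(en)}\,\|v\|$.

Both $\sigma_s$ and $\mathrm{id}-\sigma_s$ are nondecreasing and vanish at zero. They therefore preserve the signs and the order of the entries, so
$$\mathsf N(v)=\mathsf N(\sigma_s(v))+\mathsf N(v-\sigma_s(v))\ge\mathsf N(\sigma_s(v))+\|v-\sigma_s(v)\|.$$
Hence $r_{s,j}+\mathsf N(\widehat H_{s,j})\le(|U_0|r_{s-1})_j+\mathsf N(z_{s,j})$. By the triangle inequality and induction,
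$$r_{s,j}+\mathsf N(\widehat H_{s,j})\le\sqrt{2\log(en)}\,\nu_{s,j}.$$

We conclude that $\|\nu_s+r_s\|\le\zeta$, where
$$\zeta=C\kappa\sqrt\Lambda\ \text{ in case (a)},\qquad\zeta=C(\kappa+T)\ \text{ in case (b)}.\tag{A.5}$$
The hypothesis of Lemma A.2 now holds with $a_j=\|\widehat H_{s,j}\|+(\nu_{s,j}+r_{s,j})/\zeta$.

**Step 3: some run succeeds.** We have $\|\widehat H_s-H_s\|_F\le\|E_{s-1}\|_F$. For $s<T$,
$$E_s=U(\widehat H_s-H_s)+(Z_s-\Delta\widehat H_s).$$
The same identity holds at $s=T$ with $V$ in place of both $U$ and $\Delta$. Errors thus propagate through the full matrix $U$, which is a contraction. Conditionally on a past in which the run continues, Lemma A.2 gives
$$\begin{aligned}\mathbb E\|E_s\|_F^2&\le\big(\|E_{s-1}\|_F+3b^{(s)}2^{-L}\big)^2+81b^{(s)}L/k\\&\le\|E_{s-1}\|_F^2+b^{(s)}\big(9\cdot2^{-L}+81L/k\big).\end{aligned}$$
So the expected squared error at the last executed step is at most $\epsilon^2/5$. That error exceeds $\epsilon$ with probability at most $1/5$.

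The three sums in (A.4) have means at most $9\kappa$, $9$ and $\kappa kL$. By Markov's inequality, each exceeds its limit with probability at most $1/10$. Hence some run is never abandoned, and it satisfies $\|Z_T-VH_T\|_F\le\epsilon$.

**Step 4: counting.** The *transcript* of a run is its ordered list of triples $(s,l,\varphi)$. It omits the weights and the vectors $u$. By (A.4), there are at most $(TL+1)^{N_0}$ possible lists of pairs $(s,l)$. Each set $\mathcal D_l(\Phi_s)$ is determined by the sample and the earlier triples. By (A.3) and (A.4), the logarithm of the number of transcripts of successful runs, over all networks, is at most
$$C\Lambda\zeta^2N_0\le C\Lambda^3\kappa^2\zeta^2/\epsilon^2\le C\Lambda^8D_t^2/\epsilon^2.$$

Write $Z_T=G\Theta$, where $G$ has columns $\sqrt{\omega_l}\,u_{l,i}$ and $\Theta$ has rows $\sqrt{\omega_l}\,\varphi_{l,i}^\top$. The transcript determines $\Theta$, and $\|G\|_F^2,\|\Theta\|_F^2\le90$.

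We approximate $G$ by a perceptron argument, as in [25]. Let $\Theta_i$ denote the nonzero columns of $\Theta$, and consider the at most $2nK$ matrices $Q=\pm e_j\Theta_i^\top/\|\Theta_i\|$. Put $\delta=\epsilon/\sqrt{K_*}$ and start from $G'=0$. While some $Q$ has $\langle G-G',Q\rangle>\delta$, add $\delta Q$ to $G'$.

Each update lowers $\|G-G'\|_F^2$ by at least $\delta^2$. So there are at most $(2nK+1)^{90/\delta^2}$ possible outcomes. At the end, $(G-G')\Theta_i$ has norm at most $\epsilon\|\Theta_i\|$ in the norm of Assumption 4.

It follows that, for $1/n\le\epsilon\le1$, the loss class has an empirical $L_2$ cover of radius $C\rho A_t\epsilon$ and log-cardinality at most
$$C\Lambda^8(D_t^2+K_*)/\epsilon^2.$$

For the other branch, replace $U,W,V$ by points of $(\epsilon/T)$-nets of the contractions in spectral norm. This changes $VH_T$ by at most $3\epsilon$, and gives log-cardinality at most $Cd^2\Lambda$.

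Finally, the loss class lies within empirical distance $\rho A_t$ of the loss of the zero network. Dudley's bound [14] states that
$$\mathfrak R_S\le4a+\frac{12}{\sqrt n}\int_a^\infty\sqrt{\log\mathcal N(u)}\,du,$$
where $\mathcal N(u)$ is the empirical $L_2$ covering number. Taking $a=C\rho A_t/n$ proves the theorem. ∎

### A.6. Proof of Theorem 2

Part (a) follows from Lemma 1 and Theorem 1.

For (b), we use the following consequence of [20, Theorem 1]. Let a real-valued class have Rademacher complexity, defined with absolute values, at most $\mathfrak R_n$ on every sample of size $n$. Let the loss take values in $[0,1]$ and have an $H$-Lipschitz derivative. Then, with probability at least $1-\delta$, every risk is at most twice the empirical risk plus
$$C\big(H\mathfrak R_n^2\log^3n+\log(2/\delta)/n\big).$$

Apply this to the margin functions. Theorem 1 bounds their complexity with $\rho=2$ and $K_*=1$. Absolute values cost at most a factor two, since the class contains zero. Choose a loss that equals 1 on $(-\infty,0]$, equals 0 on $[\gamma,\infty)$, and has $H\le C/\gamma^2$. ∎

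## Appendix B. Proof of Theorem 3

A *layer* is a map $\xi\mapsto A\,\mathrm{ReLU}(B\xi)$ with contractions $A,B$. A *circuit* is a composition of layers. Circuits are positively homogeneous, and a linear contraction can be absorbed into an adjacent layer. We first build a circuit that stores almost as many labels as it has weights. We then realize it as the equilibrium of a slowly moving RNN.

Throughout, $m$ is a sufficiently large integer, and
$$q=2^m,\qquad N=q^m=2^{m^2},\qquad p=2m^2,\qquad\mu=1/(60p^2).$$
For $z\in\{0,1\}^p$ we write $\bar z=(1,z)$.

### B.1. Controlled permutations

**Lemma B.1.** *Let $R_1,\dots,R_p$ be signed permutation matrices of order $N$. There is a circuit of $10p^2$ layers, each with at most $4N$ units, that maps*
$$(\bar z,w)\longmapsto a\,\big(\bar z,\;a_zR_p^{z_p}\cdots R_1^{z_1}w\big)$$
*whenever $\|w\|_\infty\le\mu/\sqrt N$. Here $a\in[1/e,1]$ is constant and $a_z\in[1/2,1]$ depends only on $z$.*

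**Proof.** Append $N$ zero coordinates, so that the data vector is $y=(w,0)$. Let $\phi=\pi/(10p)$. For bit $j$, apply the first of the orthogonal matrices
$$\begin{pmatrix}\cos\phi\,I&-\sin\phi\,R_j^\top\\ \sin\phi\,R_j&\cos\phi\,I\end{pmatrix},\qquad\begin{pmatrix}\cos\phi\,I&\sin\phi\,I\\-\sin\phi\,I&\cos\phi\,I\end{pmatrix}$$
$5p$ times, and then the second $5p$ times. After each application, multiply the second half of $y$ by $z_j$.

If $z_j=1$, the vector $(w,0)$ rotates to $(0,R_jw)$ and then to $(R_jw,0)$. If $z_j=0$, it becomes $(\cos^{10p}\phi\,w,0)$. Over all bits, the damping factor is at least $1-5p^2\phi^2\ge1/2$. No entry ever exceeds $\nu=\mu/\sqrt N$ in absolute value.

We now express one step as a layer. Let $y'$ be the rotated vector and $z_0=1$ the first coordinate of $\bar z$. The vector $\bar z$ passes through ReLU unchanged. For the two halves of $y'$, use
$$y'_x=\mathrm{ReLU}(y'_x+\nu z_0)-\nu z_0,\qquad z_jy'_x=\mathrm{ReLU}\big(y'_x+\nu(2z_j-z_0)\big)-\nu z_j.$$
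Each of the two matrices of this step is an orthogonal matrix plus a matrix of Frobenius norm at most $3\mu$. Dividing both by $1+3\mu$ gives a layer. The total rescaling is $a=(1+3\mu)^{-20p^2}\ge1/e$. ∎

### B.2. A code and its decoder

Let $\mathcal C$ be the space of functions $f:\mathbb F_q^m\to\mathbb F_2$ that sum to zero on every affine line. This is the lifted parity code of [10]. It is invariant under translations.

Its defining equations have the same rank over $\mathbb F_2$ and over $\mathbb F_q$. Over $\mathbb F_q$, they are satisfied by every polynomial of total degree at most $q-2$, because $\sum_{x\in\mathbb F_q}x^j=0$ for $0\le j\le q-2$. Hence
$$k_0:=\dim\mathcal C\ge\binom{q-2+m}{m}\ge N/m^m.$$
Fix a set $\mathcal I$ of $k_0$ coordinates such that restriction to $\mathcal I$ is a bijection from $\mathcal C$ to $\mathbb F_2^{\mathcal I}$.

Write $w_f=((-1)^{f(x)})_x/\sqrt N$. The code contains every $\mathbb F_2$-linear functional, so it separates points. For uniform $f\in\mathcal C$, it follows that
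$$\mathbb E\,w_fw_f^\top=I/N.\tag{B.1}$$

**Lemma B.2.** *Two layers with at most $4N$ units each map $w_f$ to $\omega\,(f(0),1-f(0))$ for all $f\in\mathcal C$, where $\omega\ge1/(9q^2)$.*

**Proof.** The first layer outputs the positive and negative parts of $w_f$, divided by $\sqrt2$. The $(N-1)/(q-1)$ lines through zero partition the nonzero points. On one such line, let $n_-$ and $n_+$ count the negative and positive entries at nonzero points. Then $n_-+n_+=q-1$, and the parities of $n_-$ and $n_+$ are $f(0)$ and $1-f(0)$.

For integers $0\le j<q$,
$$j\bmod2=j_++2\sum_{l=1}^{q-1}(-1)^l(j-l)_+.$$
For each line, use $2q$ units to compute $(n_\pm-l)_+/\sqrt{2N}$ for $0\le l<q$, writing $l=\frac l{q-1}(n_-+n_+)$.

The incoming matrix is block diagonal over the lines. Its entries lie in $[-1,1]$, so each block has Frobenius norm at most $2q$. Two outgoing rows sum the two parities over all lines. They have disjoint supports and norms at most $3\sqrt N$. Dividing by these bounds gives
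$$\omega=\frac{N-1}{q-1}\cdot\frac1{\sqrt{2N}\cdot2q\cdot3\sqrt N}\ge\frac1{9q^2}.\qquad∎$$

### B.3. The storage circuit

Identify $\mathbb F_q^m$ with $\mathbb F_2^{m^2}$ as an additive group. A query is a pair $z=(i,b)\in\mathbb F_2^{m^2}\times\mathcal I$. Labelings of the $Nk_0$ queries correspond bijectively to families of codewords $(f_i)$, with label $f_i(b)$.

We use the matrix Chernoff bound [21, Theorem 1.1]. It implies that independent positive semidefinite $N\times N$ matrices of norm at most one, whose means sum to $I$, have a sum of norm above $u\ge1$ with probability at most $N(e/u)^u$. By (B.1), at least half of all labelings therefore satisfy
$$\Big\|\sum_iw_{f_i}w_{f_i}^\top\Big\|_\sigma\le6p.\tag{B.2}$$

For such a labeling, compose the following maps. In Lemma B.1, unused control bits are given $R_j=I$.

1. Apply the linear contraction $\bar z\mapsto\frac12(\bar z,\mu\mathbf 1/\sqrt N)$.
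2. Apply Lemma B.1 with the diagonal matrices $((-1)^{x_j})_x$, controlled by the bits of $i$. The data vector becomes a multiple of the Walsh vector $v_i=((-1)^{\langle i,x\rangle})_x/\sqrt N$.
3. Apply the linear map $v_i\mapsto w_{f_i}/\sqrt{6p}$ to the data. It is a contraction by (B.2), since the $v_i$ are orthonormal.
4. Apply Lemma B.1 with the translations by the standard basis of $\mathbb F_2^{m^2}$, controlled by the bits of $b$. The data vector becomes a multiple of $w_{f_i(\cdot+b)}$.
5. Discard $\bar z$ and apply Lemma B.2.

Relative to the control vector, the data entries are at most $\mu/\sqrt N$ in both uses of Lemma B.1. The resulting circuit has $J\le Cm^4$ layers and computes
$$\bar z\longmapsto\omega_z\,(f_i(b),\,1-f_i(b)),\qquad\omega_z\ge c\mu/(\sqrt p\,q^2)\ge q^{-3}.\tag{B.3}$$
At least half of all labelings are realized. By the Sauer–Shelah lemma, some $Nk_0/2$ queries therefore receive every labeling.

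### B.4. Realizing the circuit near the identity

Use the normalization (A.2) for a single sequence. It leaves ReLU unchanged and allows inputs of norm $\alpha_s$. We use only the last $T=\lfloor\tau\rfloor$ steps, numbered $1,\dots,T$, and give zero input before them.

For large $\tau$, we have $\sum_{s\le T/2}\alpha_s\ge1/8$. If $M\ge1$, this holds because $T=t$ and $\alpha_s$ is nonincreasing. If $M<1$, then $M\ge1-1/\tau$, so $\alpha_s\ge1/(e\tau)$ on these steps.

Let $(A_l,B_l)_{l\le J}$ be the layers of the circuit, and collect all their units in one vector $h$. Let $Q$ be block subdiagonal with blocks $(1-1/J)B_lA_{l-1}$, and let $P\xi=(B_1\xi,0,\dots,0)$. Put $\eta=10mJ/T$, and assume $\eta\le1$. On states $(\xi,h)$ with $\xi\in\mathbb R^{p+1}$, define
$$U'=\begin{pmatrix}I&0\\P/T&(1-\eta)I+\eta Q\end{pmatrix},\qquad U=\frac{U'}{1+1/T},\qquad W=\frac1{\sqrt{p+1}}\begin{pmatrix}I\\0\end{pmatrix}.$$
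Let $V$ apply $A_J/\sqrt2$ to the last block of $h$, and set any further outputs to zero. Extend $U$ by the identity on unused hidden units.

Then $\|U\|_\sigma,\|W\|_F,\|V\|_F\le1$. At most $CJN$ units are used, and $\|U-I\|_\sigma\le4\eta$. Hence
$$\|U-I\|_F^2\le Cm^{14}N/\tau^2.\tag{B.4}$$

Feed $x_s=\alpha_s\bar z/\sqrt{p+1}$ for $s\le T/2$, and zero afterwards. Multiply the state at time $s$ by $(1+1/T)^s$. By homogeneity, the rescaled state evolves under $U'$, and its norm is at most $e$.

Once the input stops, $\xi=a\bar z$ stays constant, with $a\ge1/(8(p+1))$. Writing $\xi'=\xi/(\eta T)$, the remaining units follow
$$h\longmapsto\mathrm{ReLU}\big((1-\eta)h+\eta(Qh+P\xi')\big).$$
This map is $(1-\eta/J)$-Lipschitz. It fixes the solution of $h^*=\mathrm{ReLU}(Qh^*+P\xi')$, as one checks separately for positive and zero coordinates. Moreover, $\|h^*\|\le J\|\xi'\|\le1$. At time $T$, therefore,
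$$\|h-h^*\|\le(e+1)e^{-5m}\le q^{-6}.$$

Applying $A_J$ to the last block of $h^*$ gives the output (B.3), multiplied by $(1-1/J)^{J-1}a/(\eta T)\ge c/m^7$. For large $m$, the RNN thus gives the stored label a margin of at least $q^{-5}$. In the original units, the margin is at least $q^{-5}A_t$.

### B.5. Completion of the proof

Suppose that $P$ sequences are $\gamma$-shattered. Form a sample from $P'=\min\{P,n\}$ of them, each with label 1 and each repeated at least $\lfloor n/P'\rfloor$ times. The ramp loss takes every pattern in $\{0,1\}^{P'}$. By Khintchine's inequality, a sum of $j$ independent signs has expected positive part at least $\sqrt{j/8}$. Since $\rho\gamma=2$,
$$\mathfrak R_S\ge\frac14\sqrt{P'/n}=\frac{\rho\gamma}8\min\big\{1,\sqrt{P/n}\big\}.\tag{B.5}$$

**Part (a).** Take the largest $m$ with $2^{(m+1)^2}\le D$. Then $2q^2N\le D\le16q^4N$. For large $D$, the network fits in $d_h$ hidden units and $d_x$ input coordinates. The condition $\tau\ge\log^3D$ gives $\eta\le1$, and (B.4) gives $\|U-I\|_F^2\le D/\tau^2\le\beta^2$.

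The number of shattered sequences is at least $N^2/(2m^m)\ge D^2/\Xi$, and the margin is at least $q^{-5}A_t\ge A_t/\Xi$. Now apply (B.5).

**Part (b).** Store a single codeword $f$. That is, replace maps 1–3 of Section B.3 by $\bar z\mapsto\frac12(\bar z,\mu w_f)$. The construction then shatters the $k_0$ queries $b\in\mathcal I$ with margin $q^{-5}A_t$.

Changing $f$ changes only one column of the matrix $P$, by at most $\mu$ in norm. So all the resulting matrices $U$ lie within Frobenius distance $\mu/T\le1/\tau$ of the matrix for $f=0$, which we call $U_0$.

The entrywise absolute values of all remaining layer matrices have spectral norm at most 2. In Lemma B.1, the rotations have absolute row and column sums at most $\sqrt2$, and the perturbations have Frobenius norm at most $3\mu$. In Lemma B.2, the norm estimates do not use signs. Thus $\||Q|\|_\sigma\le4$ and $\||P|\|_\sigma\le2$, which give $\||U_0|\|_\sigma\le1+4\eta$.

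Choose $m=\lfloor c(\theta\tau)^{1/5}\rfloor$, with $c$ small enough that $4\eta\le\theta$. For $n\ge N$, inequality (B.5) gives
$$\mathfrak R_S\ge\frac{\rho A_t}{8\sqrt n}\,2^{-5m}\sqrt{2^{m^2}/m^m}\ge\frac{\rho A_t}{\sqrt n}\,2^{m^2/3},$$
which is the claimed bound. ∎
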